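\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Subjective equilibria: a short verification]{Subjective Equilibria under Beliefs of Exogenous Uncertainty: A Short Verification in the Linear Quadratic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear-quadratic dynamic games in which the players regard the environment variables that couple them as exogenous. Arslan and Y\"uksel constructed a pure-strategy subjective equilibrium for such games over a finite horizon, assuming independent square-integrable primitives and the unique solvability of certain deterministic linear equations. We give a shorter proof of their theorem, with the same hypotheses and the same strategies. Solving the deterministic equations afresh at each stage preserves every player's first-order conditions in conditional mean, and convexity then gives optimality. No dynamic programming is used, and the optimal response to a general belief is never computed. One moment estimate extends the argument to their discounted infinite-horizon theorem, under its time-invariance, stabilizability, solvability and boundedness hypotheses.
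\end{abstract}
\maketitle

\section{Introduction}

This paper concerns a discrete-time stochastic game with finitely many players, each of whom steers a linear system and pays a quadratic cost. The players affect one another only through a sequence of environment variables, such as prices, which is the output of a further linear system fed by all states and decisions. A player sees his own state and the past environment variables. He is unaware of the feedback that produces these variables and treats them as an external random process.

A \textit{subjective equilibrium under beliefs of exogenous uncertainty (SEBEU)} is a joint strategy under which every player acts optimally given this misconception, while assigning to the environment variables their true distribution. Arslan and Y\"uksel introduced this dynamic form of price-taking behavior in \cite{AY23}, for models with compact spaces. A related notion is the empirical evidence equilibrium of \cite{DS12}, whose learning is studied in \cite{HMS26}. Learning by players who are unaware of their opponents in linear-quadratic games is the subject of \cite{CGZ26}.

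For the linear-quadratic model, the main theorem of Arslan and Y\"uksel \cite[Theorem~3.1.2]{AY24} gives an explicit finite-horizon SEBEU in pure strategies whenever a family of deterministic linear equations is uniquely solvable. Their proof, the only one known to us, has two parts. The first finds a player's optimal response to an arbitrary square-integrable exogenous process, by dynamic programming with a random quadratic value function; see also \cite{DP13}. This response involves forecasts of all future environment variables. The second part shows, by an induction comparing two recursions, that the forecasts built into the candidate strategies are correct at every lead time. The infinite-horizon version \cite[Theorem~3.2.3]{AY24} requires, in addition, a limit of truncated value functions, a Bellman equation for that limit, and a verification argument.

The tools used below are classical. Replacing random quantities by their estimates and planning again at each stage is the certainty equivalence idea of Simon \cite{Si56} and Theil \cite{Th57}; for forward-looking models with partial information, see \cite{PCL86,SW03}. The sufficiency of adjoint equations in convex control problems is found in Mangasarian \cite{Ma66} and, for stochastic systems, in Bismut \cite{Bi73}. It underlies the adjoint approach to mean-field games \cite{BSYY16,CD13}. From \cite{AY24} we take the candidate strategies, the recursions for their gains, and the observation that a tail of a solution of the deterministic equations is again a solution. We invoke none of the results of that paper.

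{\bf Contributions.}
We replace the two parts of the proof in \cite{AY24} by one direct verification. A player's first-order conditions are affine and connect only two consecutive stages. Once an adjoint variable is carried along with the deterministic solution, a one-step conditional expectation is therefore all that must be computed. This proves the finite-horizon theorem under its original hypotheses, without value functions or multi-step forecasts (Theorem~\ref{thm:fin}). The same argument and one moment estimate prove the infinite-horizon theorem (Theorem~\ref{thm:inf}). As in \cite{AY24}, the latter assumes discounted, time-invariant, stabilizable systems with iid disturbances, a unique bounded deterministic solution, and bounded second moments of the environment variables. The only outside result used is the standard theorem on the algebraic Riccati equation, and only for the infinite horizon.

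{\bf Notation.}
Intervals such as $[t,T)$ and $[1,N]$ consist of integers, and $\mathbb{N}_0=\mathbb{N}\cup\{0\}$. A prime indicates transposition, $|x|_Q^2=x'Qx$, and $Q\succ0$ means that $Q$ is symmetric positive definite. A matrix is stable if its spectral radius is less than one. We write $\E$ for expectation and $\|v\|=(\E|v|^2)^{1/2}$ for a random vector $v$.

\section{Subjective equilibrium under beliefs of exogenous uncertainty}

\subsection{Model and definitions}
We recall the model of \cite{AY24}. There are $N$ decision makers DM$^1,\dots,$DM$^N$ and a horizon $T\in\mathbb{N}\cup\{\infty\}$. The state $x_t^i$ and control $u_t^i$ of DM$^i$, the environment state $x_t^0$, and the environment variable $y_t$ are finite-dimensional real vectors. For $t\in[0,T)$,
\begin{align}
x_{t+1}^i&=A_t^ix_t^i+B_t^iu_t^i+C_t^iy_t+w_t^i,\qquad i\in[1,N],\label{eq:x}\\
x_{t+1}^0&=A_t^0x_t^0+\sum_{i\in[1,N]}(B_t^{1,i}u_t^i+B_t^{2,i}x_t^i)+w_t^0,\label{eq:x0}\\
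y_t&=D_tx_t^0+\sum_{i\in[1,N]}(E_t^{1,i}u_t^i+E_t^{2,i}x_t^i)+\xi_t.\label{eq:y}
\end{align}
Put $X_t=(x_t^i)_{i\in[0,N]}$, $W_t=(w_t^i)_{i\in[0,N]}$ and $Y_{t-1}=(y_k)_{k\in[0,t)}$.

\begin{assum}\label{as:noise}
The random vectors $X_0$, $W_t$, $\xi_t$, $t\in[0,T)$, are square integrable and form an independent family.
\end{assum}

A \textit{pure strategy} $s^i$ of DM$^i$ is a sequence of measurable rules $u_t^i=s_t^i(I_t^i,Y_{t-1})$, where $I_t^i=(x_0^i,\dots,x_t^i,u_0^i,\dots,u_{t-1}^i)$. The stage cost of DM$^i$ is
\[
c_t^i(x,u,y)=|x|_{Q_t^i}^2+|u|_{R_t^i}^2+2y'(K_t^iu+L_t^ix),\qquad Q_t^i\succ0,\quad R_t^i\succ0.
\]
For finite $T$, there is a terminal cost $|x|_{Q_T^i}^2$ with $Q_T^i\succ0$, and a discount factor $\beta^i\in[0,1]$. For $T=\infty$, there is no terminal cost, $\beta^i\in[0,1)$, and all matrices are taken to be independent of $t$.

A \textit{belief} is a probability distribution $\zeta$ for the sequence of environment variables. In the \textit{subjective model} of DM$^i$ with belief $\zeta$, a sequence $(z_t)$ with distribution $\zeta$, independent of $(x_0^i,(w_t^i)_t)$, takes the place of $(y_t)$ both in \eqref{eq:x} and in the strategy. We write $Z_{t-1}=(z_k)_{k\in[0,t)}$. The subjective cost is
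\[
J_\zeta^i(s^i)=\E\Big[\sum_{t\in[0,T)}(\beta^i)^tc_t^i(x_t^i,u_t^i,z_t)+(\beta^i)^T|x_T^i|_{Q_T^i}^2\Big].
\]
If $\beta^i=0$, only the term $t=0$ is retained, here and in all discounted sums below.

The beliefs that we use satisfy $\sup_t\|z_t\|<\infty$. The cross term in $c_t^i(x,u,z)$ is bounded in absolute value by $\frac12(|x|_{Q_t^i}^2+|u|_{R_t^i}^2)$ plus a constant multiple of $|z|^2$. Hence $J_\zeta^i(s^i)$ is well defined in $(-\infty,\infty]$, and it is finite if and only if
\begin{equation}\label{eq:finite}
\sum_t(\beta^i)^t\|x_t^i\|^2<\infty\qquad\text{and}\qquad\sum_t(\beta^i)^t\|u_t^i\|^2<\infty,
\end{equation}
where the first sum includes $t=T$ when $T$ is finite.

\begin{defn}
Let $s=(s^1,\dots,s^N)$ be a joint pure strategy, and let $\zeta_s$ be the distribution of $(y_t)$ when $s$ is used in \eqref{eq:x}--\eqref{eq:y}. Then $s$ is an \textit{SEBEU} if, for every $i$, the strategy $s^i$ minimizes $J_{\zeta_s}^i$ over all pure strategies of DM$^i$.
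\end{defn}

\section{Linear quadratic systems}

We treat the finite horizon first and then supply the estimate needed for $T=\infty$. The superscript $i$ is omitted from formulas that involve a single DM.

\subsection{Finite-horizon case ($T\in\mathbb{N}$)}
For each DM, set $M_T=Q_T$ and run the Riccati recursion
\begin{equation}\label{eq:ric}
\begin{gathered}
S_t=R_t+\beta B_t'M_{t+1}B_t,\qquad F_t=-\beta S_t^{-1}B_t'M_{t+1}A_t,\\
\bar A_t=A_t+B_tF_t,\qquad M_t=Q_t+\beta A_t'M_{t+1}\bar A_t.
\end{gathered}
\end{equation}
The last equation can be written as $M_t=Q_t+F_t'R_tF_t+\beta\bar A_t'M_{t+1}\bar A_t$, so $M_t\succ0$ and $S_t\succ0$ for all $t$. Define also an affine map $\Psi_t:(y,p^+)\mapsto(g,p)$ by
\begin{equation}\label{eq:psi}
\begin{gathered}
g=-S_t^{-1}(K_t'y+\beta B_t'q),\qquad p=(K_tF_t+L_t)'y+\beta\bar A_t'q,\\
\text{where}\quad q=M_{t+1}(C_ty+\E w_t)+p^+.
\end{gathered}
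\end{equation}
The vectors $g$ and $p$ will be the offsets in the control $F_tx+g$ and in the adjoint variable $M_tx+p$.

A \textit{plan from $(t,X)$} is a deterministic sequence $(\hat X_n,\hat y_n,(\hat g_n^i,\hat p_n^i)_{i\in[1,N]})_{n\in[t,T)}$ with $\hat X_t=X$ such that
\begin{itemize}
\item[(a)] $(\hat X_n,\hat y_n)$ obeys \eqref{eq:x}--\eqref{eq:y} with controls $F_n^i\hat x_n^i+\hat g_n^i$ and with all disturbances replaced by their means;
\item[(b)] for each DM, $(\hat g_n,\hat p_n)=\Psi_n(\hat y_n,\hat p_{n+1})$, where $\hat p_T=0$.
\end{itemize}
Back substitution in (b) gives
\begin{equation}\label{eq:G}
\hat g_n=\sum_{k\in[n,T)}G_{n,k}\hat y_k+H_n,
\end{equation}
where $G_{n,k}$ and $H_n$ are the gains of \cite{AY24}; they are listed in Appendix~\ref{app}. With \eqref{eq:G} inserted, (a) is precisely the linear system called $Eq(t,X)$ in \cite{AY24}. The following is therefore Assumption~3.1.1 of that paper.

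\begin{assum}\label{as:fin}
For every $t\in[0,T)$ and every $X$, there is exactly one plan from $(t,X)$.
\end{assum}

An affine combination of plans is a plan, so the plan from $(t,X)$ is an affine function of $X$. Write its environment variables as $\hat y_n=a_{n,t-1}X+b_{n,t-1}$. By \eqref{eq:G}, its first offset is $\hat g_t^i=G_t^iX+\check H_t^i$, where
\[
G_t^i=\sum_{n\in[t,T)}G_{t,n}^ia_{n,t-1},\qquad \check H_t^i=\sum_{n\in[t,T)}G_{t,n}^ib_{n,t-1}+H_t^i.
\]
The candidate strategy uses the first offset of the plan from the current state estimate:
\begin{equation}\label{eq:s}
s_t^i(I_t^i,Y_{t-1})=F_t^ix_t^i+G_t^im_t+\check H_t^i,\qquad m_t=\E[X_t\mid Y_{t-1}].
\end{equation}
This is a recursive definition. The rules used before time $t$ determine $(X_t,Y_{t-1})$, hence $m_t$ as a measurable function of $Y_{t-1}$, hence the rules at time $t$. All these variables are square integrable by induction. The closed loop is the recursion through which \cite{AY24} defines its estimator $\hat{\bar X}_{t|t-1}$, so \eqref{eq:s} is the strategy of that paper.

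\begin{thm}[{\cite[Theorem~3.1.2]{AY24}}]\label{thm:fin}
Let $T\in\mathbb{N}$. Under Assumptions~\ref{as:noise} and~\ref{as:fin}, the joint strategy \eqref{eq:s} is an SEBEU.
\end{thm}

\begin{proof}
\textit{Step 1: replanning preserves (b) in conditional mean.}
Let $\E_t=\E[\,\cdot\mid Y_{t-1}]$. Mark the entries of the plan from $(t,m_t)$ by a second subscript $t$. For each DM, put $g_t=\hat g_{t,t}$, $p_t=\hat p_{t,t}$ and $p_T=0$. Thus $g_t$ and $p_t$ are square-integrable functions of $Y_{t-1}$, and $u_t=F_tx_t+g_t$.

Apply $\E_t$ to \eqref{eq:x}--\eqref{eq:y}. Since $(W_t,\xi_t)$ is independent of $Y_{t-1}$, the result is the first stage of (a). Hence $\E_ty_t=\hat y_{t,t}$ and, if $t+1<T$,
\[
\E_tm_{t+1}=\E_tX_{t+1}=\hat X_{t+1,t}.
\]
Deleting the first stage of the plan from $(t,m_t)$ therefore leaves the unique plan from $(t+1,\E_tm_{t+1})$. Plans are affine in the initial state, so
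\begin{equation}\label{eq:mart}
(\hat y_{n,t},\hat p_{n,t})=\E_t(\hat y_{n,t+1},\hat p_{n,t+1}),\qquad t<n<T.
\end{equation}
In particular $\hat p_{t+1,t}=\E_tp_{t+1}$, which also holds for $t+1=T$ because both sides vanish. The first stage of (b) now reads
\begin{equation}\label{eq:key}
(g_t,p_t)=\Psi_t(\E_ty_t,\E_tp_{t+1}).
\end{equation}

\textit{Step 2: first-order conditions.}
Fix a DM and pass to its subjective model with belief $\zeta_s$. From now on, the functions $g_t,p_t$ are evaluated at $Z_{t-1}$, and $\E_t$ denotes conditioning on
\[
\mathcal F_t=\sigma(x_0,w_0,\dots,w_{t-1},Z_{t-1}).
\]
Identity \eqref{eq:key} remains true with $z_t$ in place of $y_t$, because $(z_t)$ has the distribution of $(y_t)$ and is independent of $(x_0,(w_t))$.

Let $(x_t,u_t)$ be the trajectory under the candidate $u_t=F_tx_t+g_t$. It is square integrable, so its cost is finite. Put $\lambda_t=M_tx_t+p_t$. As $w_t$ is independent of $\mathcal F_t$,
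\[
\E_t\lambda_{t+1}=M_{t+1}(A_tx_t+B_tu_t)+q_t,\qquad q_t:=M_{t+1}(C_t\E_tz_t+\E w_t)+\E_tp_{t+1}.
\]
Substitute this and use \eqref{eq:ric}, \eqref{eq:psi} and \eqref{eq:key}, noting that $\beta A_t'M_{t+1}B_t=-F_t'S_t$:
\begin{align}
\E_t[R_tu_t+K_t'z_t+\beta B_t'\lambda_{t+1}]&=S_t(u_t-F_tx_t-g_t)=0,\label{eq:foc1}\\
\E_t[Q_tx_t+L_t'z_t+\beta A_t'\lambda_{t+1}]&=M_tx_t-F_t'S_tg_t+L_t'\E_tz_t+\beta A_t'q_t=\lambda_t.\label{eq:foc2}
\end{align}

\textit{Step 3: convexity.}
Take any pure strategy of finite subjective cost, and write its trajectory as $(x_t+d_t,u_t+v_t)$. Then $d_t$ and $v_t$ are $\mathcal F_t$-measurable, $d_0=0$, and $d_{t+1}=A_td_t+B_tv_t$. Let $\Delta_t$ be its expected stage cost minus that of the candidate. Dropping the nonnegative terms $|d_t|_{Q_t}^2+|v_t|_{R_t}^2$ and using \eqref{eq:foc1}--\eqref{eq:foc2}, we get
\[
\Delta_t\ge2\E[d_t'(Q_tx_t+L_t'z_t)+v_t'(R_tu_t+K_t'z_t)]=2\E[d_t'\lambda_t-\beta d_{t+1}'\lambda_{t+1}].
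\]
The products are integrable by \eqref{eq:finite}; if $\beta=0$, only $t=0$ is needed. The discounted sum telescopes:
\begin{equation}\label{eq:tel}
\sum_{t\in[0,\tau)}\beta^t\Delta_t+2\beta^\tau\E[d_\tau'\lambda_\tau]\ge0,\qquad \tau\in\mathbb{N},\ \tau\le T.
\end{equation}
Take $\tau=T$. Since $\lambda_T=Q_Tx_T$, we have $2d_T'\lambda_T\le|x_T+d_T|_{Q_T}^2-|x_T|_{Q_T}^2$. Thus the other strategy costs at least as much as the candidate.
\end{proof}

\subsection{Infinite-horizon case ($T=\infty$)}
Here the matrices do not depend on $t$, and every discount factor is less than one.

\begin{assum}\label{as:stab}
Assumption~\ref{as:noise} holds, each pair $(A^i,B^i)$, $i\in[1,N]$, is stabilizable, and each of the sequences $(W_t)$ and $(\xi_t)$ is iid.
\end{assum}

This is Assumption~3.2.1 of \cite{AY24} without the stability of $A^0$, which we do not need. (We read the symbol $W_t^0$ there as $W_t$, whose constant mean appears in the equations of that paper.)

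We use the following standard theorem; see \cite{LR95}. \textit{If $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$ and $\beta\in[0,1)$, then \eqref{eq:ric} has a unique time-independent solution with $M$ positive semidefinite, and for this solution $\sqrt\beta\,\bar A$ is stable.} This is the undiscounted theorem applied to the stabilizable pair $(\sqrt\beta A,\sqrt\beta B)$.

Define $\Psi$ and plans with this solution, replacing the condition $\hat p_T=0$ by the requirement that $(\hat y_n)$ and all $(\hat p_n^i)$ be bounded. Since $\beta\bar A'$ is stable, (b) has exactly one bounded solution for each bounded $(\hat y_n)$. It is obtained by iteration and has the form
\begin{equation}\label{eq:series}
\hat g_n=\sum_{k\in\mathbb{N}_0}G_k\hat y_{n+k}+H,\qquad \hat p_n=\sum_{k\in\mathbb{N}_0}P_k\hat y_{n+k}+h,
\end{equation}
where $G_k$ and $P_k$ decay geometrically; see Appendix~\ref{app}. Plans thus correspond to the solutions of the deterministic equations of \cite[Section~3.2]{AY24} for which $(\hat y_n)$ is bounded. Assumption~3.2.2 of that paper implies the following.

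\begin{assum}\label{as:inf}
For every $X$, there is exactly one plan from $(0,X)$.
\end{assum}

As before, this plan is affine in $X$. Write its environment variables as $\hat y_n=a_nX+b_n$; the sequences $(a_n)$ and $(b_n)$ are bounded. By time invariance, the plan from $(t,X)$ is its shift. The strategy \eqref{eq:s} becomes
\begin{equation}\label{eq:sinf}
s_t^i(I_t^i,Y_{t-1})=F^ix_t^i+G^i\,\E[X_t\mid Y_{t-1}]+\check H^i,
\end{equation}
with $G^i=\sum_{n\in\mathbb{N}_0}G_n^ia_n$ and $\check H^i=\sum_{n\in\mathbb{N}_0}G_n^ib_n+H^i$.

\begin{thm}[{\cite[Theorem~3.2.3]{AY24}}]\label{thm:inf}
Consider the time-invariant discounted model with $T=\infty$, under Assumptions~\ref{as:stab} and~\ref{as:inf}. If the environment variables generated by the joint strategy \eqref{eq:sinf} satisfy $\sup_t\|y_t\|<\infty$, then this strategy is an SEBEU.
\end{thm}

\begin{proof}
The derivation of \eqref{eq:mart}--\eqref{eq:tel} applies without change. It remains to show that the candidate has finite cost and that $\beta^\tau\E[d_\tau'\lambda_\tau]\to0$.

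By \eqref{eq:mart} and the tower property, $\hat y_{n,t}=\E[\hat y_{n,n}\mid Y_{t-1}]=\E[y_n\mid Y_{t-1}]$, so $\|\hat y_{n,t}\|\le\sup_k\|y_k\|$. By \eqref{eq:series}, $\|g_t\|$ and $\|p_t\|$ are bounded in $t$. In the subjective model,
\[
x_{t+1}=\bar Ax_t+(Bg_t+Cz_t+w_t).
\]
The input in parentheses is bounded in $\|\cdot\|$, the matrix $\sqrt\beta\,\bar A$ is stable, and $\beta<1$. Hence $\beta^{t/2}\|x_t\|$ decays geometrically, and so do $\beta^{t/2}\|u_t\|$ and $\beta^{t/2}\|\lambda_t\|$. By \eqref{eq:finite}, the candidate has finite cost, and $\beta^{\tau/2}\|d_\tau\|\to0$ for every other strategy of finite cost. The Cauchy--Schwarz inequality gives $\beta^\tau\E[d_\tau'\lambda_\tau]\to0$. Letting $\tau\to\infty$ in \eqref{eq:tel} completes the proof.
\end{proof}

\section{An Example}

A scalar game with $T=2$ shows Step~1 at work. Let
\[
x_{t+1}^i=x_t^i+u_t^i+w_t^i,\qquad y_t=\bar x_t+\xi_t,\qquad \bar x_t=\frac1N\sum_{i\in[1,N]}x_t^i,
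\]
under Assumption~\ref{as:noise} and with zero-mean disturbances. Every DM has stage cost $x^2+u^2+2yu$, terminal cost $x^2$, and $\beta=1$. Then $F_1=-\frac12$ and $F_0=-\frac35$, and (b) gives
\[
\hat g_1=\hat p_1=-\tfrac12\hat y_1,\qquad \hat g_0=-\tfrac25(\hat y_0+\hat p_1).
\]
In a plan starting at time $1$, $\hat y_1$ is the average of the initial states. A plan starting at time $0$ with average state $\mu$ has $\hat y_0=\mu$ and $\hat y_1=\frac25\mu+\hat g_0=\frac15\hat y_1$, so $\hat y_1=\hat p_1=0$. Thus Assumption~\ref{as:fin} holds. With $\mu=\E\bar x_0$, the SEBEU \eqref{eq:s} is
\[
u_0^i=-\tfrac35x_0^i-\tfrac25\mu,\qquad u_1^i=-\tfrac12x_1^i-\tfrac15\big(\E[\bar x_0\mid y_0]-\mu\big).
\]
After $y_0$ is observed, the adjoint offset is revised from $0$ to $p_1=-\frac15(\E[\bar x_0\mid y_0]-\mu)$. The revision may be nonlinear in $y_0$, but its mean is zero, so the first-order condition at time $0$ is unaffected.

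\section{Conclusion}
We proved the finite-horizon and infinite-horizon existence theorems of \cite{AY24} for finitely many players, under their hypotheses, by one verification argument. Unique solvability enters only by making plans affine in the initial state and consistent under deletion of the first stage. These two properties carry the deterministic adjoint recursion over to the stochastic game, where convexity gives optimality against all pure strategies.

\appendix

\section{}\label{app}

We record the coefficients in \eqref{eq:G} and \eqref{eq:series}, so that our assumptions and strategies can be compared with those of \cite{AY24}.

\subsection{Finite-horizon case}
Let $\Phi_{n,n}=I$ and $\Phi_{n,k}=\beta\Phi_{n,k-1}\bar A_k'$ for $k>n$. Iterating \eqref{eq:psi} shows that the value of $q$ at stage $n$ of (b) is
\[
\sum_{k\in[n,T)}\Phi_{n,k}M_{k+1}(C_k\hat y_k+\E w_k)+\sum_{k\in[n+1,T)}\Phi_{n,k-1}(K_kF_k+L_k)'\hat y_k.
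\]
Hence \eqref{eq:G} holds with
\begin{align*}
G_{n,n}&=-S_n^{-1}(K_n'+\beta B_n'M_{n+1}C_n),\\
G_{n,k}&=-\beta S_n^{-1}B_n'\big(\Phi_{n,k}M_{k+1}C_k+\Phi_{n,k-1}(K_kF_k+L_k)'\big),\qquad k>n,\\
H_n&=-\beta S_n^{-1}B_n'\sum_{k\in[n,T)}\Phi_{n,k}M_{k+1}\E w_k.
\end{align*}
These agree with \cite[Appendix~A.1]{AY24}.

\subsection{Infinite-horizon case}
Put $P_0=(KF+L)'+\beta\bar A'MC$. By (b),
\[
\hat p_n=P_0\hat y_n+\beta\bar A'M\,\E w_0+\beta\bar A'\hat p_{n+1}.
\]
Its bounded solution gives \eqref{eq:series} with
\begin{gather*}
P_k=(\beta\bar A')^kP_0,\qquad h=(I-\beta\bar A')^{-1}\beta\bar A'M\,\E w_0,\\
G_0=-S^{-1}(K'+\beta B'MC),\qquad G_k=-\beta S^{-1}B'(\beta\bar A')^{k-1}P_0\quad(k\ge1),\\
H=-\beta S^{-1}B'(I-\beta\bar A')^{-1}M\,\E w_0.
\end{gather*}
The gains $G_k$ and $H$ are those of \cite[Appendix~A.2]{AY24}, up to a misprint in the last display there, where the exponent in $G_k$ appears as $k$. Both the preceding derivation and the finite-horizon formula in that paper give $k-1$.

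\end{document}
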